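# On the optimality of label hashing for sparse multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large multi-label problems are often handled by confining the predicted scores to a low-dimensional subspace. For outputs with at most $K$ active labels out of $L$, Chzhen, Denis, Hebiri and Salmon combine this idea with a square loss in which inactive labels have weight $2K/L$. We ask how well a sparse label matrix can be approximated in rank $r$ under this loss, and by which subspaces. We show that the worst-case normalized error is $\mathbb E[2/(2+\alpha+\alpha P)]$, where $\alpha=r/K$ and $P$ is Poisson with mean $1/\alpha$. This holds up to a factor $e^{\pm1/K}$ and an additive term $10K/L$. The value is attained by hashing the labels into $r$ groups. The optimizer is also essentially unique: even for uniformly random label sets, every asymptotically optimal subspace merges the labels into $r$ groups of equal size. The same results hold for every weight $\gamma K/L$ with $\gamma\ge2$, and the formula fails for every $\gamma<2$. The weight proposed by these authors is therefore exactly the critical one.

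## 1 Introduction

In extreme multi-label classification, each observation carries a set of labels, encoded by $Y\in\{0,1\}^L$ with $L$ very large. A common way to reduce the cost of learning is to predict scores in a subspace of $\mathbb R^L$ of small dimension $r$ [Tai and Lin, 2012, Yu et al., 2014]. For the ordinary square loss, the best subspace is given by the singular value decomposition. When most labels are rare, it captures very little of the label matrix [Bhatia et al., 2015].

Several approaches avoid this obstruction when $Y$ has at most $K\ll L$ ones. Hsu et al. [2009] use $O(K\log L)$ linear measurements with a nonlinear decoder, and Zhang and Scott [2023] study embeddings of low coherence. Thresholding or rectifying a low-rank matrix can represent sparse data exactly [Chanpuriya et al., 2020, Saul et al., 2026]. Other methods hash the labels into groups, mainly for computational reasons [Cissé et al., 2013, Medini et al., 2019].

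Chzhen et al. [2017] keep a linear model and change the loss. They give weight $p_0=2K/L$ to inactive labels, a value chosen by comparing a few naive classifiers. Similar weights are used in collaborative filtering [Hu et al., 2008]. With weights, low-rank approximation has no spectral solution [Srebro and Jaakkola, 2003] and is NP-hard in general [Gillis and Glineur, 2011]. The guarantees we know compare an algorithm with the optimum and leave the optimum undetermined. An example is Musco et al. [2021], whose analysis also relies on randomized partitions.

Here we determine this optimum in the worst case over sparse labels. Its order of magnitude for $r\ge K$ is $K/r$. This much is elementary, from hashing and a second moment bound in the spirit of Welch [1974]. Our contribution is the exact limiting curve, the identification of the optimal subspaces, and the range of weights for which the answer holds.

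The closest extremal problem we know concerns random subsets of a frame, where equiangular, and hence incoherent, frames are extremal [Haikin et al., 2018]. We find the opposite geometry. An optimal embedding makes large groups of unrelated labels nearly identical.

Section 2 sets up the problem. Section 3 establishes matching upper and lower bounds. Section 4 describes the optimal subspaces and shows that the constant $2$ is critical. The longer proofs are in the Appendix.

## 2 Framework and Notation

We view vectors of $\mathbb R^L$ as functions on $[L]=\{1,\dots,L\}$, with pointwise products. We write $\mu$ for the uniform distribution on $[L]$, $\mu(f)$ for the mean of $f$, and $\|f\|^2=\mu(f^2)$. The orthogonal projector onto a subspace $H$ is $\Pi_H$, and $\|\cdot\|_{\sigma,2}$ is the Frobenius norm.

**Assumption 1** (Label sparsity)**.** Under $\mathbb P$, the vector $Y$ has at most $K$ ones almost surely.

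Fix $\gamma>0$ with $\gamma K<L$, and set
$$p_0=\gamma K/L,\qquad p_1=1-p_0,\qquad c=1+\gamma .$$
The weighted square loss of a score vector $f\in\mathbb R^L$ is
$$\mathcal L(Y,f)=\sum_{l=1}^L\Big\{p_0f(l)^2\,\mathbb 1_{\{Y^l=0\}}+p_1(1-f(l))^2\,\mathbb 1_{\{Y^l=1\}}\Big\}.\tag{1}$$
For $\gamma=2$, this is the loss minimized in [Chzhen et al., 2017, Eq. (22)].

**Definition 1** (Approximation error)**.** For a subspace $H\subset\mathbb R^L$, let
$$\mathcal A(H,\mathbb P)=\frac1K\,\mathbb E\min_{f\in H}\mathcal L(Y,f),\qquad \mathcal D(K,L,r)=\sup_{\mathbb P}\ \min_{\dim H\le r}\mathcal A(H,\mathbb P),$$
where the supremum is over distributions satisfying Assumption 1.

If $\mathbb P$ is the empirical distribution of the rows of a label matrix, the minimum over $H$ is the error of its best weighted approximation of rank $r$. Whatever the features, a predictor with values in $H$ has risk at least $K\mathcal A(H,\mathbb P)$. This covers linear models of rank $r$, and in particular the $r$-th Frank-Wolfe iterate of Chzhen et al. [2017].

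**Definition 2** (Hashing subspace)**.** For $\tau:[L]\to[r]$, the subspace $H_\tau$ consists of the vectors that are constant on each group $\tau^{-1}(j)$.

Our bounds involve the continuous function
$$\Psi_\gamma(\alpha)=\mathbb E\,\frac{\gamma}{\gamma+\alpha(1+P)},\qquad P\sim\mathrm{Poisson}(1/\alpha),\quad\alpha>0 .\tag{2}$$
It lies between $\gamma/(c+\alpha)$ and $\gamma/(\gamma+\alpha)$. By the *sparse regime* we mean the limit
$$K\to\infty,\qquad K/L\to0,\qquad r/K\to\alpha\in(0,\infty),$$
with $\gamma$ fixed.

### 2.1 Motivation and examples

Let $\mathbb U$ be the uniform distribution on vectors with exactly $K$ ones. The matrix $\mathbb E[YY^\top]$ has eigenvalue $K^2/L$ on the constants, and a single eigenvalue, at most $K/L$, on their orthogonal complement. Without weights, all $r$-dimensional subspaces containing the constants are therefore optimal. They remove at most a fraction $(K+r)/L$ of the loss of the zero predictor.

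With weights, a rank of order $K$ already removes a constant fraction of the loss, and the choice of subspace matters. Table 1 gives examples. We will see that its last line cannot be improved.

| Scores | Limiting error | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Exact on $r$ fixed labels, zero elsewhere | $1$ | 1 | 1 |
| Best constant | $2/3$ | 0.667 | 0.667 |
| $r$ equal groups, score 1 on each group with an active label | $2(1-e^{-1/\alpha})$ | 1.264 | 0.787 |
| $r$ equal groups, best score on each group | $\Psi_2(\alpha)$ | 0.528 | 0.426 |

Table 1: Expected loss divided by $K$, under $\mathbb U$ in the sparse regime, for $\gamma=2$.

## 3 Approximation Bounds

Section 3.1 gives the upper bound. The lower bound must hold for every subspace, including those that devote more capacity to some labels than to others. Section 3.2 bounds the error of a given subspace by a continued fraction. Section 3.3 shows that an uneven allocation cannot help when $\gamma\ge2$.

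### 3.1 Hashing

**Proposition 1.** *Let $\gamma>0$, let $\beta_1,\dots,\beta_r>0$ sum to one, and let $B_j\sim\mathrm{Bin}(K-1,\beta_j)$. Then*
$$\mathcal D(K,L,r)\le\sum_{j=1}^r\beta_j\,\mathbb E\,\frac{\gamma K\beta_j}{\gamma K\beta_j+1+B_j}.\tag{3}$$
*In particular, $\mathcal D(K,L,r)\le e^{1/(\gamma K)}\Psi_\gamma(r/K)$.*

*Proof.* See Appendix A.1. □

### 3.2 A continued fraction bound

Fix $H$ of dimension $r$. Let $G=L\Pi_H$, and write $G_l=G(l,\cdot)$. Then
$$g(l)=\mu(G_lg)\ \text{ for } g\in H,\qquad \mu(G_lG_k)=G(l,k),\qquad \frac1L\sum_l\|G_l\|^2=r .$$
One may regard $G_l$ as the whitened embedding of label $l$, and $\|G_l\|^2$ as the capacity given to it.

Let $\mathcal Mw(l)=\mu(G_l^2w)/K$. Starting from $w_K=1/\gamma$, define functions on $[L]$ by $u_m=\mathcal Mw_m$ and
$$\frac1{w_m}=\gamma+\frac{1-m/K}{1+(m+1)u_{m+1}},\qquad m=K-1,\dots,0 .\tag{4}$$
Note that $1/c\le w_m\le1/\gamma$.

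**Lemma 1.** For every $\gamma>0$,
$$\mathcal A(H,\mathbb U)\ge\mu\Big(\frac{\gamma}{c+\gamma u_1}\Big)-5p_0 .$$

*Proof.* See Appendix A.2. □

The proof applies the decomposition of Hoeffding [1948] to the optimal score vector, and eliminates its components one degree at a time. Degree-by-degree estimates of this kind are familiar for resolvents of particle systems [Landim et al., 2004].

We next remove the dependence on $K$ from the recursion. Let $\Gamma$ be a symmetric matrix with nonnegative entries, acting by $\Gamma f(l)=\mu(\Gamma(l,\cdot)f)$. Let $n=\Gamma1$ be its degree function, and assume $a=\mu(n)>0$. For $0<b\le1/2$ and $\chi(z)=z/(1+z)$, consider
$$s_m=\chi\big(m\,\Gamma(1+bs_{m+1})\big),\qquad \sigma_m=\chi\big(ma(1+b\sigma_{m+1})\big),\qquad m\ge1,\tag{5}$$
with $s_m:[L]\to[0,1]$ and $\sigma_m\in[0,1]$. Since $z/(1+z)^2\le1/4$, each system is the fixed point equation of a $b/4$-contraction in the supremum norm. Each therefore has a unique solution. If $n$ is constant, then $s_m=\sigma_m$.

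**Lemma 2.** Let $\gamma\ge2$, $b=1/\gamma$ and $\Gamma(l,k)=\gamma G(l,k)^2/(c^2K)$, so that $a=\gamma r/(c^2K)$. Then
$$\mu\Big(\frac{\gamma}{c+\gamma u_1}\Big)\ge e^{-1/K}\,\frac\gamma c\big(1-\mu(s_1)\big)\qquad\text{and}\qquad\frac\gamma c(1-\sigma_1)=\Psi_\gamma(r/K).$$

*Proof.* See Appendix A.3. □

### 3.3 Sharp bound: regular kernels are extremal

It remains to compare $\mu(s_1)$ with $\sigma_1$. Two effects compete. Irregular degrees decrease $\mu(s_1)$ because $\chi$ is concave. They also increase the weighted number of walks, as in the inequality of Blakley and Roy [1965], and this acts in the other direction. For small degrees,
$$\mu(s_1)=a+(2b-1)\mu(n^2)+O(\max n^3),$$
so the two effects cancel to second order when $b=1/2$. The following inequality settles the comparison for all degrees, including in this critical case.

**Proposition 2.** *If $\Gamma$ is moreover positive semidefinite, then for every $0<b\le1/2$,*
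$$\mu(s_1)\le\sigma_1-\frac1{20(1+2a)^2}\,\mu\Big(\frac{n(n-a)^2}{(1+3n)^2}\Big).$$

*Proof.* See Appendix A.4. □

Together these results give our main theorem.

**Theorem 1.** *Let $\gamma\ge2$. For all $K,r\ge1$ and $L>\gamma K$,*
$$e^{-1/K}\,\Psi_\gamma(r/K)-\frac{5\gamma K}{L}\ \le\ \mathcal D(K,L,r)\ \le\ e^{1/K}\,\Psi_\gamma(r/K).$$
*The lower bound already holds for $\mathbb P=\mathbb U$. In the sparse regime, $\mathcal D(K,L,r)\to\Psi_\gamma(\alpha)$.*

*Proof.* The upper bound is Proposition 1. If $r>L$, then $\Psi_\gamma(r/K)\le p_0$ and the lower bound is trivial. Otherwise we may enlarge $H$ to dimension $r$. The matrix $\Gamma$ of Lemma 2 is positive semidefinite by the Schur product theorem. Apply Lemma 1, Lemma 2 and Proposition 2. □

## 4 Optimal subspaces and choice of weights

### 4.1 Optimal subspaces merge labels

The distribution $\mathbb U$ is invariant under all permutations of the labels, so it has no clusters. Its best low-rank approximations create them nonetheless.

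**Theorem 2.** *Let $\gamma\ge2$. In the sparse regime, let $H$ be subspaces of dimension $r$ with $\mathcal A(H,\mathbb U)\to\Psi_\gamma(\alpha)$. Then there are maps $\tau:[L]\to[r]$ such that*
$$\|\Pi_H-\Pi_{H_\tau}\|_{\sigma,2}^2=o(r).$$
*Moreover, $(1-o(1))r$ of the groups each contain $(1+o(1))L/r$ labels, and any two labels $l,k$ in one of these groups satisfy $\|G_l-G_k\|=o(\|G_l\|)$.*

*Proof.* See Appendix A.5. □

In particular, an embedding cannot be asymptotically optimal if the angles between its vectors $G_l$ stay bounded away from zero.

**Remark 1.** The limiting value in Theorem 1 and the conclusion of Theorem 2 also hold, in probability, for a label matrix with $N$ independent rows drawn from $\mathbb U$, provided $N/(Lr\log L)\to\infty$.

Indeed, for $p_0\le1/2$, a minimizer in Definition 1 has Euclidean norm at most $\sqrt K+\sqrt{K/p_0}\le2\sqrt L$. Hence $(\min_{f\in H}\mathcal L(Y,f))^{1/2}$ is $2\sqrt L$-Lipschitz in $\Pi_H$ for the spectral norm. The projectors of rank $r$ have a $1/L$-net of size $\exp(O(Lr\log L))$. Hoeffding's inequality on this net shows that the empirical error differs from $\mathcal A(H,\mathbb U)$ by $o(1)$ in probability, uniformly in $H$.

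### 4.2 The weight $2K/L$ is critical

Below $\gamma=2$, it can be better to give up half of the labels and spend the whole rank on the others.

**Proposition 3.** *Let $0<\gamma<2$. For every sufficiently small $\alpha>0$, we have $\limsup\mathcal D(K,L,r)<\Psi_\gamma(\alpha)$ in the sparse regime.*

*Proof.* In Eq. (3), take $\beta_1=1/2$ and $\beta_j=1/(2(r-1))$ for $j\ge2$. By the law of large numbers and the Poisson limit, the bound tends to $\frac12\big(\gamma/c+\Psi_\gamma(2\alpha)\big)$.

Write $\Psi_\gamma(\alpha)=\gamma\,\mathbb E(c+\xi)^{-1}$ with $\xi=\alpha(1+P)-1\ge-1$. The first four moments of $\xi$ are
$$\alpha,\qquad\alpha+\alpha^2,\qquad4\alpha^2+O(\alpha^3),\qquad3\alpha^2+O(\alpha^3),$$
and $\mathbb E|\xi|^5=O(\alpha^{5/2})$. Taylor's formula gives
$$\Psi_\gamma(\alpha)=\frac\gamma c-\frac{\gamma^2}{c^3}\,\alpha+\frac{\gamma^2(\gamma-2)}{c^5}\,\alpha^2+O(\alpha^{5/2}).$$
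Therefore
$$\tfrac12\big(\gamma/c+\Psi_\gamma(2\alpha)\big)-\Psi_\gamma(\alpha)=\gamma^2(\gamma-2)c^{-5}\alpha^2+O(\alpha^{5/2}),$$
which is negative for small $\alpha$. □

## 5 Conclusion

We have determined the worst-case trade-off between rank and error for sparse labels under the weighted square loss. It is attained by hashing, and on uniformly random labels it is attained essentially only by hashing. Clusters found by a weighted factorization therefore need not reflect any structure in the data. The weight $2K/L$ is the smallest for which balanced hashing is optimal at every ratio $r/K$.

These results concern approximation under the square loss, and do not address estimation from features. We have not determined the optimal curve for $\gamma<2$, nor whether balanced hashing is exactly optimal for each fixed $K$ as $L\to\infty$.

## References

K. Bhatia, H. Jain, P. Kar, M. Varma, and P. Jain. Sparse local embeddings for extreme multi-label classification. In *NIPS*, 2015.

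G. R. Blakley and P. Roy. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. Amer. Math. Soc.*, 16, 1965.

S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. In *NeurIPS*, 2020.

E. Chzhen, C. Denis, M. Hebiri, and J. Salmon. On the benefits of output sparsity for multi-label classification. *arXiv:1703.04697*, 2017.

M. Cissé, N. Usunier, T. Artières, and P. Gallinari. Robust Bloom filters for large multilabel classification tasks. In *NIPS*, 2013.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32(4), 2011.

M. Haikin, R. Zamir, and M. Gavish. Frame moments and Welch bound with erasures. In *ISIT*, 2018.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19(3), 1948.

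D. Hsu, S. M. Kakade, J. Langford, and T. Zhang. Multi-label prediction via compressed sensing. In *NIPS*, 2009.

Y. Hu, Y. Koren, and C. Volinsky. Collaborative filtering for implicit feedback datasets. In *ICDM*, 2008.

C. Landim, J. Quastel, M. Salmhofer, and H.-T. Yau. Superdiffusivity of asymmetric exclusion process in dimensions one and two. *Comm. Math. Phys.*, 244, 2004.

T. Medini, Q. Huang, Y. Wang, V. Mohan, and A. Shrivastava. Extreme classification in log memory using count-min sketch. In *NeurIPS*, 2019.

C. Musco, C. Musco, and D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. In *ITCS*, 2021.

L. K. Saul, N. Huang, D. Bollweg, J. Soules, and D. C. Halikias. Subzero matrix completion for sparse data analysis: large-scale learning of latent low-rank structure. *arXiv:2608.21607*, 2026.

N. Srebro and T. Jaakkola. Weighted low-rank approximations. In *ICML*, 2003.

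F. Tai and H.-T. Lin. Multilabel classification with principal label space transformation. *Neural Comput.*, 24(9), 2012.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 20(3), 1974.

H.-F. Yu, P. Jain, P. Kar, and I. S. Dhillon. Large-scale multi-label learning with missing labels. In *ICML*, 2014.

J. Zhang and C. Scott. Label embedding via low-coherence matrices. *arXiv:2305.19470*, 2023.

## A Appendix

### A.1 Hashing

*Proof of Proposition 1.* Draw the values $\tau(l)$ independently with law $\beta$, and fix $Y$. Let $N_j$ be the number of active labels in group $j$, and let $\lambda_j=\gamma K\beta_j$. Give group $j$ the score $z_j=N_j/(N_j+\lambda_j)$.

Conditionally on the groups of the active labels, the inactive labels in group $j$ have expected total weight at most $p_0L\beta_j=\lambda_j$. The expected loss is thus at most
$$\sum_j\mathbb E\big[N_j(1-z_j)^2+\lambda_jz_j^2\big]=\sum_j\mathbb E\,\frac{\lambda_jN_j}{\lambda_j+N_j}.$$
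Each term increases with $N_j$, so we may take $N_j\sim\mathrm{Bin}(K,\beta_j)$. For this law, $\mathbb E[N_j\phi(N_j)]=K\beta_j\,\mathbb E\phi(1+B_j)$ for any function $\phi$. Averaging over $Y$ and choosing the best $\tau$ proves Eq. (3).

Now take $\beta_j=1/r$ and $\alpha=r/K$. The bound is $\mathbb E\phi(B_1)$, where
$$\phi(j)=\frac{\gamma}{\gamma+\alpha(1+j)}=\frac\gamma\alpha\int_0^1z^{\gamma/\alpha+j}\,dz .$$
Let $P_x$ be Poisson with mean $x$. Since $\mathbb Ez^{B_1}\le e^{-(K-1)(1-z)/r}$, we have $\mathbb E\phi(B_1)\le\mathbb E\phi(P_{(K-1)/r})$. Moreover,
$$\frac{d}{dx}\mathbb E\phi(P_x)=\mathbb E[\phi(P_x+1)-\phi(P_x)]\ge-\frac\alpha\gamma\,\mathbb E\phi(P_x).$$
Integrating from $(K-1)/r$ to $K/r$ gives the factor $e^{1/(\gamma K)}$. □

### A.2 The continued fraction bound

*Proof of Lemma 1.* We may assume $p_0<1/5$. Let $f_Y$ minimize $\mathcal L(Y,\cdot)$ over $H$. Using $z^2\le2+2(1-z)^2$ on the active labels,
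$$\frac{\mathcal L(Y,f_Y)}K\ge(1-3p_0)\Big[\frac1K\sum_{l:Y^l=1}(1-f_Y(l))^2+\gamma\|f_Y\|^2\Big]-2p_0 .$$

Draw $l_1,\dots,l_K$ independently from $\mu$. Complete the set they form, uniformly at random, to an active set of size $K$. The resulting $Y$ has law $\mathbb U$, and given $Y$, the label $l_K$ is uniform on the active set. The vector $F=\mathbb E[f_Y\mid l_1,\dots,l_K]$ lies in $H$ and is symmetric in the $l_i$. By Jensen's inequality,
$$\mathcal A(H,\mathbb U)\ge(1-3p_0)\mathcal J-2p_0,\qquad\mathcal J:=\mathbb E(1-F(l_K))^2+\gamma\,\mathbb E\|F\|^2 .\tag{6}$$

Write the Hoeffding decomposition as $F=\sum_{S\subset[K]}f_{|S|}[l_S]$. Each $f_m[l_1,\dots,l_m]$ lies in $H$, is symmetric, and has mean zero in each argument. Put
$$\phi_m=f_m[l_1,\dots,l_m](l_{m+1})-\mathbb 1_{\{m=0\}},\qquad T_m=\mathbb E\big(\phi_m+f_{m+1}[l_1,\dots,l_{m+1}](l_{m+1})\big)^2 .$$
In the expansion of $F(l_K)-1$, group the terms $S$ and $S\cup\{K\}$ for each $S\subset[K-1]$. These groups are orthogonal conditionally on $l_K$. Hence
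$$\mathcal J=\sum_{m=0}^{K-1}\binom{K-1}mT_m+\gamma\sum_{m=0}^K\binom Km\mathbb E\|f_m\|^2 .\tag{7}$$

For $\phi\in\mathbb R$, $l\in[L]$, $j\in[K]$ and $g\in H$, we claim that
$$(\phi+g(l))^2+\frac Kj\,\mu\Big(\frac{g^2}{w_j}\Big)\ge\frac{\phi^2}{1+ju_j(l)}+\frac{\gamma K}j\Big\|g+\frac{j\phi\,w_jG_l}{K(1+ju_j(l))}\Big\|^2 .\tag{8}$$
To see this, replace $g(l)$ by $\mu(G_lg)$ and regard the left side as a quadratic function on all of $\mathbb R^L$. Its gradient vanishes at $-j\phi w_jG_l/(K(1+ju_j(l)))$, where its value is $\phi^2/(1+ju_j(l))$. Its quadratic part is at least $(\gamma K/j)\|g\|^2$. This proves the claim.

Define $V_j=\mathbb E\,\mu(f_j^2/w_j)$ and
$$\Delta_j=\mathbb E\Big\|f_j[l_1,\dots,l_j]+\frac{j\phi_{j-1}\,w_jG_{l_j}}{K(1+ju_j(l_j))}\Big\|^2,\qquad j\in[K].$$
Apply Eq. (8) with $j=m+1$, take expectations, and multiply by $\binom{K-1}m$. This gives
$$\binom{K-1}mT_m+\binom K{m+1}V_{m+1}\ge\binom Km\mathbb E\,\frac{(1-m/K)\,\phi_m^2}{1+(m+1)u_{m+1}(l_{m+1})}+\gamma\binom K{m+1}\Delta_{m+1}.$$
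For $m\ge1$, the expectation on the right equals $V_m-\gamma\mathbb E\|f_m\|^2$ by Eq. (4). Also $V_K=\gamma\mathbb E\|f_K\|^2$. Summing over $0\le m<K$ and using Eq. (7), the $V_m$ cancel:
$$\mathcal J\ge\mu\Big(\gamma f_0^2+\frac{(1-f_0)^2}{1+u_1}\Big)+\gamma\sum_{j=1}^K\binom Kj\Delta_j .$$
The function inside $\mu$ equals $\gamma/(c+\gamma u_1)+(f_0-1+\gamma w_0)^2/w_0$. With $\Delta_0=\|f_0-1+\gamma w_0\|^2$, we obtain
$$\mathcal J\ge\mu\Big(\frac\gamma{c+\gamma u_1}\Big)+\gamma\sum_{j=0}^K\binom Kj\Delta_j .\tag{9}$$
The first term is at most one, so Eqs. (6) and (9) prove the lemma. □

### A.3 The limiting recursion

*Proof of Lemma 2.* Let $\Phi(z)=(\gamma+1/(1+z))^{-1}$ and $v_m=(1+bs_{m+1})/c$. Since $c\Phi(z)-1=b\chi(\gamma z/c)$, Eq. (5) gives
$$v_m=\Phi\big((m+1)\mathcal Mv_{m+1}\big),\qquad\frac\gamma{c+\gamma\mathcal Mv_1}=\frac\gamma c(1-s_1).$$
By Eq. (4), $w_m\le(1+\frac m{\gamma K})\,\Phi((m+1)\mathcal Mw_{m+1})$. Furthermore,
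$$0\le\frac{z\Phi'(z)}{\Phi(z)}=\frac z{(1+z)(\gamma(1+z)+1)}\le\frac18 .$$
Let $\epsilon_m$ be the positive part of $\max_l\log(w_m(l)/v_m(l))$. Then $\epsilon_K\le1/\gamma$ and $\epsilon_m\le m/(\gamma K)+\epsilon_{m+1}/8$. It follows that
$$\epsilon_1\le\frac1{\gamma K}\sum_{m\ge1}m8^{1-m}\le\frac1K .$$
Thus $u_1\le e^{1/K}\mathcal Mv_1$, which proves the first assertion.

For the second, let $\alpha=r/K$ and define, for $m\ge0$,
$$J_m=\int_0^1(1-z)^mz^{\gamma/\alpha-1}e^{-(1-z)/\alpha}\,dz,\qquad D_m=J_m-J_{m+1},\qquad y_{m+1}=\frac{D_m}{\gamma J_m+D_m}.$$
Integrating the derivative of $(1-z)^mz^{\gamma/\alpha}e^{-(1-z)/\alpha}$ gives
$$\gamma J_0+D_0=\alpha,\qquad\gamma J_m+D_m=\alpha mD_{m-1}\quad(m\ge1).$$
Consequently,
$$c+m\alpha(1-y_{m+1})=c+\gamma J_m/D_{m-1}=1/y_m .$$
Since $0<y_m<1/c$, this says that $1-cy_m$ solves the scalar system in Eq. (5). By uniqueness it equals $\sigma_m$. Finally, $e^{-(1-z)/\alpha}=\mathbb Ez^P$, so
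$$\frac\gamma c(1-\sigma_1)=\frac{\gamma D_0}\alpha=\Psi_\gamma(\alpha).\qquad\square$$

### A.4 Regular kernels are extremal

*Proof of Proposition 2.* Set $t=n-a$, so that $\mu(t)=0$. Let $q_m=1+b\sigma_{m+1}\in[1,3/2]$, and define
$$\eta_m=\frac1{1+mq_mn},\qquad\theta_m=\frac1{1+mq_ma},\qquad\eta=\frac1{1+2q_1n},\qquad\theta=\frac1{1+2q_1a}.$$
Here $\eta_m,\eta$ are functions and $\theta_m,\theta$ are numbers. We also use
$$C_m=mq_m\theta_m^2,\qquad h=t\eta,\qquad\zeta^2=\mu(nt^2\eta_1\eta),$$
and the forms $[f,g]=\mu(f\,\Gamma g)$ and $\|f\|_n^2=\mu(nf^2)$.

The assumptions on $\Gamma$ give $0\le[f,f]\le\|f\|_n^2$. By Jensen's inequality, the averaging operator $Qf=\Gamma f/n$, set to zero where $n=0$, is a contraction for $\|\cdot\|_n$. Finally, for $j\ge2$ let
$$\omega_j=\sum_{m\ge j}\frac{m+1}2\,8^{j-m}=\frac{4(j+1)}7+\frac4{49}\le0.6\,(j+1).$$

*Step 1: scalar estimates.* The sequence $\sigma_m$ is nondecreasing and satisfies $\sigma_m\le ma$. Indeed, both properties hold for the zero sequence and are preserved by the contraction in Eq. (5). For the second property, $\sigma_{m+1}\le(m+1)a$ implies
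$$\frac1{q_m}\ge1-\frac{(m+1)a}2,\qquad\frac{\sigma_m}{ma}=q_m\theta_m=\frac1{1/q_m+ma}\le1 .\tag{10}$$
In particular $q_m$ is nondecreasing, so $\eta_m\le\eta\le\eta_1$ and $\theta_m\le\theta$ for $m\ge2$.

Next, $\sigma_3/\sigma_2\le3q_3/(2q_2)\le3$. This gives $q_2\le q_1^3$ and $q_2-q_1\le\sigma_3/3\le a$. Hence
$$\frac1{\sigma_1}=1+\frac1{q_1a}\le2+\frac1{q_2a}=\frac2{\sigma_2},$$
and so $q_1\le1+\sigma_1=\theta_1/\theta$. For $m\ge3$, Eq. (10) yields
$$\frac m{C_m}=\frac1{q_m}+2ma+m^2q_ma^2\ge1+4a+4q_2a^2\ge\frac2{C_2}.$$
Together with $bC_2\le q_2\theta_2^2$, these estimates show that
$$q_1\theta\le\theta_1,\qquad C_m\le\tfrac m2C_2\ \ (m\ge2),\qquad bC_2\le\min\{\theta_2,\ q_1^3\theta^2\}.\tag{11}$$

*Step 2: linearization.* Let $\delta_m=s_m-\sigma_m$. Bounding the concave function $\chi$ by its tangent at $mq_mn$ gives
$$\delta_m\le\theta_m-\eta_m+mb\,\eta_m^2\,\Gamma\delta_{m+1}.\tag{12}$$
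We have $\theta_m-\eta_m=C_m\,t\,\eta_m/\theta_m$. The quantity
$$t\,\frac{1+Aa}{1+An}=t-\frac{At^2}{1+An}$$
is nonincreasing in $A\ge0$. It follows that
$$\mu(\theta_1-\eta_1)=-q_1^2\theta_1^2\,\mu(t^2\eta_1),\qquad\theta_m-\eta_m\le C_mh/\theta\quad(m\ge2).$$

Define $\kappa_m=mbn\eta_m^2$ and $\kappa_m^*=mba\theta_m^2$. Both lie in $[0,1/8]$. Let $\Lambda_1=\eta_1^2/\theta_1^2$ and $\Lambda_m=\kappa_mQ\Lambda_{m-1}$ for $m\ge2$. These functions are nonnegative and tend to zero geometrically. By Eq. (12) and the symmetry of $\Gamma$,
$$[\Lambda_{m-1},\delta_m]\le\frac{C_m}\theta[\Lambda_{m-1},h]+[\Lambda_m,\delta_{m+1}],\qquad m\ge2 .$$
Starting from Eq. (12) with $m=1$ and iterating, we get
$$\frac{\mu(\delta_1)}{\theta_1^2}\le-q_1^2\,\mu(t^2\eta_1)+\frac b\theta\sum_{m\ge1}C_{m+1}[\Lambda_m,h].\tag{13}$$

*Step 3: the constant parts.* Let $\lambda_1=1$ and $\lambda_m=\kappa_m^*\lambda_{m-1}$. Write $\Lambda_m=\lambda_m+g_m/\theta$, which defines $g_m$. For $m\ge2$,
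$$\lambda_m\le8^{2-m}\lambda_2,\qquad\lambda_2\le a\theta^2\le\theta(1-\theta)/2 .$$
Since $n\eta-a\theta=t\eta\theta$ and $\mu(t)=0$, we have $[1,h]=\theta\,\mu(t^2\eta)$. By Eq. (11),
$$b\sum_{m\ge1}C_{m+1}\lambda_m\le\theta_2(1+\omega_2a)\le1\le q_1^2 .$$
The constants $\lambda_m$ therefore contribute at most $q_1^2\mu(t^2\eta)$ to Eq. (13).

Put $g=\sum_{m\ge1}(C_{m+1}/C_2)g_m$. Using $\eta_1-\eta=q_1n\eta_1\eta$, we obtain
$$\frac{\mu(\delta_1)}{\theta_1^2}\le-q_1^3\zeta^2+\frac{bC_2}{\theta^2}[g,h]\le-q_1^3\Big(\zeta^2-\frac18\|g+2h\|_n^2\Big).\tag{14}$$
The last step uses Eq. (11) and positive semidefiniteness, through
$$8[g,h]=[g+2h,g+2h]-[g-2h,g-2h]\le\|g+2h\|_n^2 .$$

*Step 4: the fluctuations.* We have $g_1=-t\varphi$ with $\varphi=q_1\theta\eta_1(1+\eta_1/\theta_1)$. By Eq. (11),
$$\theta\,\eta_1(1+\eta_1)\le\varphi\le\eta_1(1+\eta_1).$$
The identity $\eta_1=\eta(2-\eta_1)$ gives
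$$2\eta\le\eta_1(1+\eta_1)\le\tfrac94\eta,\qquad\eta_1^2(1+\eta_1)^2=\eta_1\eta\,(2-\eta_1)(1+\eta_1)^2\le4\eta_1\eta .$$
As $\|h\|_n\le\zeta$, it follows that
$$\|g_1\|_n\le2\zeta,\qquad\|g_1+2h\|_n\le\max\{\tfrac14,\,2-2\theta\}\,\zeta .$$

For $m\ge2$, we have $g_m=\kappa_mQg_{m-1}+\theta\lambda_{m-1}(\kappa_m-\kappa_m^*)$. Moreover,
$$|\kappa_m-\kappa_m^*|=\frac b{q_m}\big|\eta_m(1-\eta_m)-\theta_m(1-\theta_m)\big|\le\frac b{q_m}|\eta_m-\theta_m|\le\frac m2\,\theta\,|h| .$$
Thus $\|g_m\|_n\le\frac18\|g_{m-1}\|_n+\frac m2\theta^2\lambda_{m-1}\zeta$. Summing this recursion,
$$\sum_{m\ge2}\frac{m+1}2\|g_m\|_n\le\Big[\omega_2\big(\tfrac14+\theta^2\big)+\theta^2\sum_{j\ge3}\frac j2\,\omega_j\lambda_{j-1}\Big]\zeta .$$
We have $\omega_2\le1.8$, $\sum_{j\ge3}j(j+1)8^{3-j}\le12/(1-\frac5{24})<15.2$, and $\theta^3(1-\theta)\le27/256$. So the last term in the bracket is at most $0.15\cdot15.2\cdot27/256<0.25$. By Eq. (11) and the triangle inequality,
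$$\|g+2h\|_n\le\big(\max\{\tfrac14,\,2-2\theta\}+1.8\,\theta^2+0.7\big)\zeta\le2.75\,\zeta .$$
Here we used that the coefficient is convex in $\theta\in[0,1]$, with values $2.7$ and $2.75$ at the endpoints.

Since $1-2.75^2/8>1/20$, Eq. (14) gives $\mu(\delta_1)\le-\theta_1^2\zeta^2/20$. We conclude with $\theta_1\ge1/(1+2a)$ and $\eta_1\eta\ge(1+3n)^{-2}$. □

### A.5 Optimal subspaces

*Proof of Theorem 2.* Implicit constants may depend on $\alpha$ and $\gamma$. Let $\nu$ be the distribution on pairs $(l,k)$ with density $G(l,k)^2/r$ with respect to $\mu\otimes\mu$. Both of its marginals equal the distribution $\pi$ with density $\|G_l\|^2/r=n(l)/a$.

*Step 1: all remainders vanish.* By Eq. (6), $\limsup\mathcal J\le\Psi_\gamma(\alpha)$. Comparing with Eq. (9), Lemma 2 and Proposition 2 gives
$$\Delta_0+K\Delta_1+K^2\Delta_2\to0,\qquad\mu\Big(\frac{n(n-a)^2}{(1+3n)^2}\Big)\to0 .$$
Since $a$ tends to a positive limit, the second statement implies that $\|G_l\|^2/r\to1$ in $\pi$-probability. Let $\Omega=\{l:r/2\le\|G_l\|^2\le2r\}$. Then $\pi(\Omega)\to1$. On $\Omega$ we have $\|G_l\|^2=O(K)$ and $u_1,u_2=O(1)$.

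*Step 2: correlated labels are parallel.* Substitute the estimate on $\Delta_0$ into the definition of $\Delta_1$. For $l\sim\mu$, the triangle inequality gives
$$K\,\mathbb E\,\mathbb 1_\Omega(l)\Big\|f_1[l]-\frac{\gamma w_0(l)\,w_1G_l}{K(1+u_1(l))}\Big\|^2=O(K\Delta_1+\Delta_0)\to0 .$$
Substituting this in turn into $\Delta_2$, for independent $l,k\sim\mu$,
$$K^2\,\mathbb E\,\mathbb 1_{\Omega^2}(l,k)\,\big\|f_2[l,k]+K^{-2}\rho(l,k)\,G(l,k)\,w_2G_k\big\|^2=O(K^2\Delta_2+K\Delta_1+\Delta_0)\to0,$$
where
$$\rho(l,k)=\frac{2\gamma\,w_0(l)\,w_1(k)}{(1+u_1(l))(1+2u_2(k))}$$
is bounded away from zero on $\Omega^2$.

We now use the symmetry $f_2[l,k]=f_2[k,l]$. Since $w_2\ge1/c$, it implies
$$K^{-2}\,\mathbb E\,\mathbb 1_{\Omega^2}(l,k)\,G(l,k)^2\,\big\|\rho(l,k)G_k-\rho(k,l)G_l\big\|^2\to0 .$$
The squared norm is at least $2\rho(l,k)\rho(k,l)\big(\|G_l\|\|G_k\|-G(l,k)\big)$. Hence $(\|G_l\|\|G_k\|-G(l,k))/r\to0$ in $\nu$-probability. With Step 1, this shows that $\|G_l-G_k\|^2/r\to0$ in $\nu$-probability.

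*Step 3: construction of the groups.* For $\epsilon>0$, let $B_l=\{k:\|G_k-G_l\|\le\epsilon\sqrt r\}$, and let $B_l'$ be the ball of twice this radius. Call $l$ *good* if
$$\big|\|G_l\|^2/r-1\big|\le\epsilon\qquad\text{and}\qquad\mu(G_l^2\mathbb 1_{B_l})\ge(1-\epsilon)\|G_l\|^2 .$$
By Steps 1 and 2 and Markov's inequality, we can let $\epsilon\to0$ slowly enough that the good labels have $\pi$-probability tending to one. The density of $\pi$ is at most $1+\epsilon$ on these labels, so their $\mu$-probability also tends to one.

If $l$ is good and $k\in B_l'$, then $G(l,k)=\mu(G_lG_k)=(1+O(\epsilon))r$. Since $\mu(G_l^2)=(1+O(\epsilon))r$, we deduce
$$\frac{1-O(\epsilon)}r\le\mu(B_l)\le\mu(B_l')\le\frac{1+O(\epsilon)}r .$$

Choose a maximal disjoint family of balls $B_l$ with good centers. The doubled balls cover all good labels, so the family has at least $(1-o(1))r$ members. If it has more than $r-1$, discard the excess. Take the retained balls as groups, and put all remaining labels in one further group. This defines $\tau$, and proves the assertions on sizes and distances.

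For each retained ball $B=B_l$, the inclusion $G_l\in H$ gives
$$\frac{\|\Pi_H\mathbb 1_B\|^2}{\|\mathbb 1_B\|^2}\ge\frac{\mu(G_l\mathbb 1_B)^2}{\|G_l\|^2\,\mu(B)}\ge1-O(\epsilon).$$
These indicators are orthogonal elements of $H_\tau$, so $\mathrm{Tr}(\Pi_H\Pi_{H_\tau})\ge(1-o(1))r$. Therefore
$$\|\Pi_H-\Pi_{H_\tau}\|_{\sigma,2}^2\le2r-2\,\mathrm{Tr}(\Pi_H\Pi_{H_\tau})=o(r).\qquad\square$$
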